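# Model checking ω-regular properties of quantum Markov chains in polynomial space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feng, Yu and Ying gave a model-checking algorithm for quantum Markov chains and the logic QCTL. It was later extended to ω-regular properties by means of deterministic automata, at a doubly exponential cost for LTL. We consider finite chains over a finite-dimensional Hilbert space, with Gaussian rational transition matrices. We prove that the value of an unambiguous Büchi automaton on such a chain can be computed exactly in polynomial time, and in NC². The same holds for every fixed bound on the ambiguity. Arbitrary Büchi automata with $m$ states take time $2^{O(m)}$ times a polynomial, and polynomial space. Consequently, model checking LTL and QCTL\* is PSPACE-complete, even for chains given by circuits. The algorithm returns both the probability of the property and the long-run average quantum state accompanying it. It rests on a least-squares principle that recovers these values from their supports.

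## 1. Introduction

A quantum protocol usually combines a finite classical control with a quantum memory. The quantum Markov chains (qMCs) of Feng, Yu and Ying [1] model it by a graph whose edges carry super-operators. Their main results are a measure on infinite paths, defined up to equality of traces, and an algorithm for the logic QCTL, whose path formulas contain one temporal operator each.

Properties such as fairness need nested operators. Feng, Hahn, Turrini and S. Ying [2] handle all ω-regular properties by taking a product with a deterministic parity automaton. To our knowledge, this gives the best previous bounds for such properties. Determinisation makes these bounds much worse than the classical ones: for ordinary Markov chains, LTL needs only polynomial space [5], and unambiguous automata only polynomial time [6]. Carrying the classical results over meets the following obstacle.

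> The values of an unambiguous automaton solve a homogeneous linear system, and further equations are needed to single them out. Classically, these come from the strongly connected components of a product graph and from sets of states that accept with total probability one. In a qMC, a path of nonzero edges can have probability zero, and one component can accept with any probability, depending on the quantum state. What can replace these equations?

We replace them by the normal equations of a least-squares problem. The Kadison–Schwarz inequality shows that these have only one solution. For finite qMCs with Gaussian rational entries, the resulting bounds are as follows (Theorems 5.1 and 5.5). Here $m$ is the number of automaton states, and factors polynomial in the input length are omitted.

| Specification | Time via determinisation and [2] | This paper |
|---|---|---|
| Büchi automaton of fixed ambiguity, including unambiguous | exponential | polynomial time, NC² |
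| Arbitrary Büchi automaton | $2^{O(m\log m)}$ | time $2^{O(m)}$, polynomial space |
| LTL, QCTL\* | doubly exponential | singly exponential time, PSPACE-complete |

We also choose a representative of the measure of [1] that is countably additive with true equality (Theorem 2.2), and the algorithm computes this representative. Properties of the output state, raised as future work in [1], can therefore be checked within the same bounds.

We do not improve the operation count stated in [1] for a single until formula. The linear algebra that we use is collected in Appendix A.1.

### 1.1. Related work

Li and Feng [3] treated regular safety properties of qMCs and pointed out that graph algorithms do not suffice for general ω-regular ones. The solution in [2] decomposes the state space of the product into bottom strongly connected subspaces. Our algorithm needs no such decomposition. Xu, Fu, Mei and Deng [4] studied output fidelity, and an extension of QCTL with restricted Boolean combinations of path formulas.

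We claim no new bounds for classical chains, and we borrow several ideas from that setting. The product operator of Section 3 is the quantum version of the matrix of Baier, Kiefer, Klein, Müller and Worrell [6], who normalise its fixed points by cuts. Kiefer and Widdershoven [7] normalise them using linear algebra and pairs of simultaneously reachable states. In [8] they use inclusion–exclusion for bounded ambiguity, as we do in Case 2 of Section 5. Case 3 uses the breakpoint construction of Courcoubetis and Yannakakis [5].

The time averages of Section 2 are those of the pathwise ergodic theorem of Kümmerer and Maassen [9]. Averaging products of fixed points, as in our quadratic form, goes back to Choi and Effros [10]. The new ingredients are Theorem 3.3 and Lemma 5.2.

## 2. An exact super-operator valued measure

Super-operators are completely positive maps on $\mathcal L(\mathcal H)$, where $d=\dim\mathcal H<\infty$. The adjoint of $\mathcal E$ is $\mathcal E^\dagger$. As in [1], $\mathcal E\lesssim\mathcal F$ means $\mathcal E^\dagger(I)\le\mathcal F^\dagger(I)$, and $\eqsim$ denotes equality of these two operators. We write $\mathcal E\preceq\mathcal F$ if $\mathcal F-\mathcal E$ is completely positive.

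**Definition 2.1.** A finite qMC is a tuple $\mathcal M=(S,\mathbf Q,AP,L)$ with a set $S$ of $n$ states, a labelling $L:S\to2^{AP}$, and super-operators $\mathbf Q(s,t)$ such that $\sum_t\mathbf Q(s,t)$ preserves the trace for every $s$.

For $w=s_0\cdots s_k$ put $\mathbf Q(w)=\mathbf Q(s_{k-1},s_k)\cdots\mathbf Q(s_0,s_1)$, which is the identity if $k=0$. Write $[w]=wS^\omega$ and $w^{-1}A=\{\pi:w\pi\in A\}$. The measure $Q_s$ of [1] satisfies $Q_s([w])=\mathbf Q(w)$ when $w$ starts at $s$, and is countably additive up to $\eqsim$. We regard it as a measure on $S^\omega$ that vanishes outside the paths from $s$.

Let $V=\mathcal L(\mathcal H)^S$, with componentwise product, adjoint and order. We write $\mathbf 1$ for the unit of $V$ and of its finite powers. Define completely positive maps $T_s$ on $V$ by

$$(T_sx)_s=\sum_t\mathbf Q(s,t)^\dagger(x_t),\qquad (T_sx)_{s'}=0\quad(s'\ne s).$$

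Put $T=\sum_sT_s$ and $T_w=T_{s_0}\cdots T_{s_k}$. Then $T\mathbf 1=\mathbf 1$. For a linear map $B$ with bounded powers, write

$$B^\infty=\lim_{K\to\infty}\frac1K\sum_{k<K}B^k .$$

Call $h\in V$ *invariant* if $Th=h$. In that case $T_wh=\sum_sT_{ws}h$. If also $h\ge0$, Fact A.1 gives a unique positive $V$-valued measure $\mu^h$ with $\mu^h([w])=T_wh$. Every invariant element is a linear combination of invariant elements between $0$ and $\mathbf 1$, so $\mu^h$ is defined for all invariant $h$ and is linear in $h$.

Put $\mu=\mu^{\mathbf 1}$. Then $0\le\mu^h\le\mu$ whenever $0\le h\le\mathbf 1$. Comparing values on cylinders gives

$$\mu^h(wA)=T_w\,\mu^h(A)\tag{1}$$

for every Borel set $A$.

For $X\in\mathcal L(\mathcal H)$ let $h_X=T^\infty(X,\dots,X)$. Define the trace-preserving super-operator $\Lambda_t$ by $\Lambda_t^\dagger(X)=(h_X)_t$. Thus $\Lambda_t(\rho)$ is the long-run average quantum state when the chain starts at $t$ with state $\rho$.

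**Theorem 2.2.** For each state $s$ of a finite qMC there is a unique countably additive map $\widehat Q_s$ from Borel sets to super-operators such that $\widehat Q_s([w])=\Lambda_t\mathbf Q(w)$ if $w$ leads from $s$ to $t$, and $\widehat Q_s([w])=0$ if $w$ starts elsewhere. Moreover,

$$\widehat Q_s(A)^\dagger(X)=\mu^{h_X}(A)_s\qquad\text{and}\qquad\widehat Q_s(A)\eqsim Q_s(A).\tag{2}$$

*Proof.* Since $h_X$ is invariant, the adjoint of the value prescribed on $[w]$ sends $X$ to $(T_wh_X)_s$. The prescribed values are therefore additive under one-letter extensions. Fact A.1, applied to their Choi matrices, gives existence and uniqueness.

The first identity in (2) compares two measures that agree on cylinders. So does the second, once it is written as $\widehat Q_s(A)^\dagger(I)=Q_s(A)^\dagger(I)$. ∎

## 3. Event systems and least squares

The following notion covers all the automata that we need.

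**Definition 3.1.** An *event system* consists of a finite set $R$, a transition function $\delta:R\times S\to2^R$ and Borel sets $A_p\subseteq S^\omega$, $p\in R$, such that:

1. $s\pi\in A_p$ if and only if $\pi\in A_q$ for some $q\in\delta(p,s)$;
2. for some $c\ge1$, there are at most $c$ runs from any state over any finite word.

Let $\Delta_w(p,q)$ be the number of runs from $p$ to $q$ over $w$. For $|w|=k$ define

$$N_p^k(w\pi)=\sum_q\Delta_w(p,q)\,1_{A_q}(\pi).$$

These integers are nondecreasing in $k$, are at most $c$, and are positive exactly on $A_p$. Their limit $N_p$ satisfies

$$N_p(w\pi)=\sum_q\Delta_w(p,q)N_q(\pi).\tag{3}$$

Our aim is to compute, for invariant $h$, the vector $z^h\in V^R$ given by

$$z^h_p=\int N_p\,d\mu^h .$$

We abbreviate $z^{\mathbf 1}$ to $z$.

Consider the positive maps

$$B=\sum_s\Delta_s\otimes T_s\ \text{ on }V^R,\qquad B_2=\sum_s\Delta_s\otimes\Delta_s\otimes T_s\ \text{ on }V^{R\times R}.$$

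For $y\in V^R$ write $y_{p,w}=\sum_q\Delta_w(p,q)y_q$. Then

$$(B^ky)_p=\sum_{|w|=k}T_w(y_{p,w}).$$

In particular $B^k\mathbf 1\le c\mathbf 1$, and likewise $B_2^k\mathbf 1\le c^2\mathbf 1$, so both maps have bounded powers. Equations (1) and (3) give $Bz^h=z^h$.

Let $\sigma(y)$ be the sum of the traces of all components of $B^\infty y$. This is a positive functional with $\sigma B=\sigma$. Write $\sigma(y)=\sum_p\sigma_p(y_p)$, and let $\lambda_p=\sigma_p\circ\mu$, which is a finite positive measure. With respect to these measures, ambiguity disappears.

**Lemma 3.2.** $N_p=1_{A_p}$ holds $\lambda_p$-almost everywhere.

*Proof.* Let $a=(\mu(A_p))_p$. By (1), $(B^ka)_p=\int N_p^k\,d\mu$. Hence

$$\sum_p\int(N_p^k-N_p^0)\,d\lambda_p=\sigma(B^ka)-\sigma(a)=0$$

for every $k$. The integrands are nonnegative and $N^0_p=1_{A_p}$. ∎

Define sesquilinear forms on $V^R$ by

$$\Gamma_k(y,v)=\sum_p\sum_{|w|=k}\sigma_pT_w\big(y_{p,w}^\dagger v_{p,w}\big).$$

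If $\xi_{p,q}=y_p^\dagger v_q$, then $\Gamma_k(y,v)=\sum_p\sigma_p((B_2^k\xi)_{p,p})$. The Cesàro limit of $\Gamma_k$ therefore exists and equals

$$\Gamma(y,v)=\sum_p\sigma_p\big((B_2^\infty\xi)_{p,p}\big).\tag{4}$$

Finally, let $e$ be the support projection of $z$, and put

$$W=\{y\in V^R: By=y,\ eye=y\}.$$

The next theorem says that the support of $z$ determines every $z^h$. Its proof is in Appendix A.2.

**Theorem 3.3.** The form $\Gamma$ is positive definite on $\ker(I-B)$. For each invariant $h$, the vector $z^h$ is the unique $v\in W$ such that

$$\Gamma(y,v)=\sigma\big((y_p^\dagger h)_p\big)\qquad\text{for all }y\in W.\tag{5}$$

Equations (5) are the normal equations for minimising, over $v\in W$, the Cesàro limit of

$$\sum_p\sum_{|w|=k}\sigma_pT_w\big((h-v_{p,w})^\dagger(h-v_{p,w})\big).$$

To use them, it suffices to find some $u\ge0$ with the same support as $z$.

## 4. The logic QCTL\*

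A Büchi automaton $\mathcal A=(R,\delta,R_0,F)$ over $S$ accepts a word if some run from $R_0$ visits $F$ infinitely often. Its language is $\mathcal L(\mathcal A)$. It is *$\kappa$-ambiguous* if no word has more than $\kappa$ accepting runs, and *unambiguous* if it is $1$-ambiguous. An automaton over $2^{AP}$ becomes one over $S$ by reading $L(s)$ at $s$, and this does not increase its ambiguity.

**Definition 4.1.** The state formulas $\Phi$ and path formulas $\phi$ of QCTL\* are

$$\Phi::=a\mid\neg\Phi\mid\Phi\wedge\Phi\mid\mathbb Q_{\sim\mathcal E}[\phi]\mid\mathbb Q_{\sim\mathcal E}[\mathcal A],$$

$$\phi::=\Phi\mid\neg\phi\mid\phi\wedge\phi\mid\mathbf X\phi\mid\phi\,\mathbf U\,\phi .$$

Here $a\in AP$, $\mathcal E$ is a super-operator, $\sim\ \in\{\lesssim,\gtrsim,\preceq,\succeq\}$, and $\mathcal A$ is a Büchi automaton whose transitions are guarded by state formulas.

Boolean and temporal connectives have their usual meaning. A state $s$ satisfies $\mathbb Q_{\sim\mathcal E}[\,\cdot\,]$ if $\widehat Q_s(A)\sim\mathcal E$, where $A$ is the set of sequences satisfying the path formula or accepted by the automaton. The size $|\Phi|$ is the number of distinct subformulas plus the total number of automaton states.

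A bounded until with bound $k$ unfolds into $O(k)$ subformulas. By (2), QCTL is therefore a fragment of QCTL\* with unchanged semantics. *LTL model checking* is the case $\mathbb Q_{\sim\mathcal E}[\phi]$ with no $\mathbb Q$ inside $\phi$.

**Example 4.2.** Suppose that every state $t$ labelled *done* has $\mathbf Q(t,t)$ equal to the identity. Then $\Lambda_t$ is the identity too, and $\widehat Q_s(\Diamond\,done)$ is the usual denotation of the program.

For trace-preserving $\mathcal U$, the formula $\mathbb Q_{\succeq\mathcal U}[\Diamond\,done]$ says that this denotation equals $\mathcal U$. Indeed, a completely positive difference with nonpositive trace must vanish. Correctness of teleportation, with the auxiliary qubits reset, has this form.

## 5. Model checking quantum Markov chains

From now on, all input super-operators are given by their matrices in the basis of matrix units, with entries in $\mathbb Q(i)$ written in binary. Output fractions need not be reduced. We write $\mathsf N$ for the input length.

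**Theorem 5.1 (main theorem).** Let $\mathcal M$ be a finite qMC and $\mathcal A$ a Büchi automaton with $m$ states. Put

- $D=m$ if $\mathcal A$ is unambiguous;
- $D=\kappa m^\kappa$ if $\mathcal A$ is $\kappa$-ambiguous for a given $\kappa$;
- $D=3^m$ in general.

The super-operators $\widehat Q_s(\mathcal L(\mathcal A))$, $s\in S$, have entries in $\mathbb Q(i)$. They can be computed exactly in time $(\mathsf N+D)^{O(1)}$ and space $O(\log^2(\mathsf N+D))$. For each fixed $\kappa$, the computation is in NC². For unambiguous automata, it can also be done with $O(m^6n^3d^6)$ field operations.

By (2), it suffices to compute $\mu^{h}(\mathcal L(\mathcal A))$ for $h=h_X$, with $X$ ranging over the matrix units. Let $L_p$ be the language accepted from $p$. We delete all states that are unreachable or have $L_p=\emptyset$. If none remain, the answer is zero.

Suppose first that $\mathcal A$ is $\kappa$-ambiguous. There are at most $\kappa$ runs between two given states over a given finite word, since they can all be extended to accepting runs on one word. So the sets $A_p=L_p$ form an event system with $c=\kappa m$. For the same reason, there are at most $\kappa$ accepting runs from $p$ on any word. Since $N_p^k$ counts their distinct prefixes of length $k$, the limit $N_p$ is their number.

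Let $J$ be the map on $V^R$ that keeps the components indexed by $F$ and sets the others to zero. The following lemma is proved in Appendix A.3.

**Lemma 5.2.** For the event system of a $\kappa$-ambiguous automaton, $u=B^\infty JB^\infty\mathbf 1$ has the same support as $z$.

Together with Theorem 3.3, this determines $z^h$. We now treat the three cases of Theorem 5.1, leaving the cost to Section 5.1.

**Case 1: unambiguous automata.** Here $\sum_{p\in R_0}N_p$ is the indicator of $\mathcal L(\mathcal A)$. Thus

$$\mu^h(\mathcal L(\mathcal A))=\sum_{p\in R_0}z^h_p .$$

**Case 2: $\kappa$-ambiguous automata.** Let $N=\sum_{p\in R_0}N_p$. For $1\le j\le\kappa$, run $j$ copies of $\mathcal A$ together with a cyclic counter $i\in\{1,\dots,j\}$. The counter starts at $1$ and advances when copy $i$ leaves a state of $F$. A state is accepting if $i=1$ and the first copy is in $F$.

This automaton has $jm^j$ states and exactly $N(\pi)^j\le\kappa^j$ accepting runs on $\pi$. After deleting useless states, Lemma 5.2 and Theorem 3.3 give $\int N(\pi)^j\,d\mu^h(\pi)$. Since $N$ takes values in $\{0,\dots,\kappa\}$,

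$$1_{\mathcal L(\mathcal A)}=1-\prod_{j=1}^{\kappa}\Big(1-\frac Nj\Big).$$

So $\mu^h(\mathcal L(\mathcal A))$ is a rational linear combination of these $\kappa$ integrals.

**Case 3: arbitrary automata.** We use the following fact from [5]. A proof is recalled in Appendix A.4.

**Lemma 5.3.** For each $q\in R$ there is a language $K_q$, accepted by an explicit deterministic Büchi automaton with at most $3^m$ states, such that for all $p$,

$$L_p=\bigcup_{w\in S^*}\ \bigcup_{q\in\delta(p,w)}wK_q .$$

Case 1 computes every $\mu(K_q)$. Now take the event system whose states are the subsets $P\subseteq R$, with the single successor $\delta(P,s)$ and with $A_P=\bigcup_{p\in P}L_p$. It has $c=1$, so $z^h_P=\mu^h(A_P)$.

Put $x_P=\sum_{q\in P}\mu(K_q)$ and $u=(I-B/2)^{-1}x$. By (1),

$$u_P=\sum_{w\in S^*}2^{-|w|}\sum_{q\in\delta(P,w)}\mu(wK_q).$$

By Lemma 5.3, $A_P$ is the countable union of the sets in this sum. A positive functional therefore vanishes on $u_P$ exactly when it vanishes on $\mu(A_P)$. Thus $u$ and $z$ have the same support, and Theorem 3.3 gives $z^h_{R_0}=\mu^h(\mathcal L(\mathcal A))$.

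**Example 5.4.** Let $P_\pm=|\pm\rangle\langle\pm|$ and $S=\{0,1\}$. Let $\mathbf Q(s,t)$ have the single Kraus operator $E_t$, where

$$E_0=P_++\tfrac35P_-,\qquad E_1=\tfrac45P_- .$$

The property $\Box\Diamond1$ is accepted by an unambiguous automaton with two initial states $p_0,p_1$, with $\delta(p_s,s)=\{p_0,p_1\}$, no other transitions, and $F=\{p_1\}$.

The fixed points of $B$ are the vectors $(T_sh)_s$ with $h$ invariant, and they form a plane. Let $y=(T_s(P_-,P_-))_s$. Lemma 5.2 gives $u=\frac{32}{25}y$, so $W$ is spanned by $y$.

Every $y_{p,w}$ is a projection, whence $\Gamma(y,y)=\sigma(y)$. For $h=h_X$, the right side of (5) is $\langle-|X|-\rangle\,\sigma(y)$. Hence $z^{h_X}=\langle-|X|-\rangle\,y$, and

$$\widehat Q_s(\Box\Diamond1)(\rho)=P_-\rho P_- .$$

The graph of this chain is complete, yet the probability can be any number in $[0,1]$.

### 5.1. Complexity

*Completion of the proof of Theorem 5.1.* All limits above are instances of the projection $Z(H)$ of Fact A.2. In particular $B^\infty=Z(I-B)$, and the same formula gives $T^\infty$ and $B_2^\infty$. Use the Hilbert–Schmidt inner product on $V^R$, with $*$ denoting the adjoint for it. For each event system, proceed as follows.

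1. Compute $T^\infty$, $B^\infty$, $B_2^\infty$ and $u$.
2. Compute $e$, whose components are $I-Z(u_{p,s})$. Let $E$ be the orthogonal projection $y\mapsto eye$.
3. Compute $\Pi=Z\big((I-B)^*(I-B)+I-E\big)$, the orthogonal projection onto $W$.
4. Using (4), form the matrix $G$ and the vector $b$ with $\Gamma(y,v)=\langle y,Gv\rangle$ and $\sigma((y_p^\dagger h)_p)=\langle y,b\rangle$.
5. Return $z^h=(\Pi G\Pi+I-\Pi)^{-1}\Pi b$.

By Theorem 3.3, the inverse exists and the returned vector is correct.

The computation has a constant number of stages. Each performs independent matrix operations over $\mathbb Q(i)$, in dimension at most $D^2nd^2$. Case 2 treats $\kappa$ systems in parallel, and Case 3 treats $m$ systems in parallel followed by one more. The automata are built in space $O(\log(\mathsf N+D))$, and deleting useless states is graph reachability.

By Fact A.2, the whole computation is in NC² as a function of an input padded to length $\mathsf N+D$. This gives the time and space bounds. In Case 1, Gaussian elimination takes $O((m^2nd^2)^3)$ field operations, which also covers the $d^2$ right-hand sides. ∎

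Call an input *succinct* if it is a description from which each bit of an explicit input, of at most exponential length, can be computed in polynomial space. The formula itself, apart from its thresholds, is still written out.

An example is a chain on registers of bits and qubits whose step, labelling and thresholds are given by circuits. The gates may include measurements and noise, with super-operator entries in $\mathbb Q(i)$. Each matrix entry is then a sum of exponentially many products of gate entries, over a common denominator of polynomial length. Such a sum can be evaluated in polynomial space.

**Theorem 5.5.** For finite qMCs and thresholds with entries in $\mathbb Q(i)$, a QCTL\* formula of size $\ell$ can be checked in time $2^{O(\ell)}\mathsf N^{O(1)}$. It can also be checked in space $O(\ell(\ell+\log\mathsf N)^2)$. Model checking LTL and QCTL\* is PSPACE-complete, for both explicit and succinct inputs. For a fixed formula and explicit inputs, it is in NC².

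*Proof.* Compute the satisfaction sets of the state subformulas from the inside out.

For $\mathbb Q_{\sim\mathcal E}[\phi]$, treat the maximal state subformulas of $\phi$ as atoms. The tableau construction [11] gives an equivalent Büchi automaton with $2^{O(\ell)}$ states, in space $O(\ell+\log\mathsf N)$. Its states are truth assignments to the subformulas of $\phi$, together with a deterministic counter for the acceptance conditions. An accepting run must assign the correct truth values at every position, so the automaton is unambiguous (see also [6]). Apply Case 1. For $\mathbb Q_{\sim\mathcal E}[\mathcal A]$, apply Case 3.

Each comparison asks whether a Hermitian matrix $H$ is positive semidefinite. For $\lesssim$ and $\gtrsim$, this matrix is a difference of operators $\mathcal E^\dagger(I)$. For $\preceq$ and $\succeq$, it is a difference of Choi matrices. It is positive semidefinite exactly when all coefficients of $\det(tI+H)$ are nonnegative, which can be tested in NC².

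There are at most $\ell$ rounds. Each takes time $2^{O(\ell)}\mathsf N^{O(1)}$ and space $O((\ell+\log\mathsf N)^2)$, and passes on only one new subset of $S$. Storing these subsets gives the time bound. Recomputing their bits on demand gives the space bound. A fixed formula needs a constant number of NC² rounds. For succinct inputs, $\log\mathsf N$ is polynomial in the length of the description, so the space remains polynomial.

Finally, deciding whether a finite Markov chain satisfies an LTL formula almost surely is PSPACE-hard [5, 12]. This is the special case $d=1$. ∎

## 6. Conclusion and future work

For finite chains with Gaussian rational entries, quantum memory does not raise the complexity of LTL model checking above PSPACE. Nor does it take unambiguous automata out of NC². Both facts follow from one principle: once the supports of the values are known, a least-squares problem yields the values and the long-run output states.

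Our arguments use finiteness of both $S$ and $d$, so countable chains and recursive programs are not covered. It would also be useful in practice to avoid the operator $B_2$, whose dimension is quadratic in the number of automaton states.

## References

1. Y. Feng, N. Yu, M. Ying. Model checking quantum Markov chains. *J. Comput. Syst. Sci.* 79 (2013), 1181–1198.
2. Y. Feng, E. M. Hahn, A. Turrini, S. Ying. Model checking ω-regular properties for quantum Markov chains. *CONCUR 2017*, 35:1–35:16.
3. L. Li, Y. Feng. Quantum Markov chains: description of hybrid systems, decidability of equivalence, and model checking linear-time properties. arXiv:1506.08982.
4. M. Xu, J. Fu, J. Mei, Y. Deng. Model checking QCTL plus on quantum Markov chains; and An algebraic method to fidelity-based model checking over quantum Markov chains. Both in *Theor. Comput. Sci.* (2022).
5. C. Courcoubetis, M. Yannakakis. The complexity of probabilistic verification. *J. ACM* 42 (1995).
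6. C. Baier, S. Kiefer, J. Klein, D. Müller, J. Worrell. Markov chains and unambiguous automata. arXiv:1605.00950.
7. S. Kiefer, C. Widdershoven. Efficient analysis of unambiguous automata using matrix semigroup techniques. arXiv:1906.10093.
8. S. Kiefer, C. Widdershoven. Image-binary automata. arXiv:2109.01049.
9. B. Kümmerer, H. Maassen. A pathwise ergodic theorem for quantum trajectories. arXiv:quant-ph/0406213.
10. M.-D. Choi, E. G. Effros. Injectivity and operator spaces. *J. Funct. Anal.* 24 (1977).
11. M. Y. Vardi, P. Wolper. Reasoning about infinite computations. *Inf. Comput.* 115 (1994).
12. M. Y. Vardi. Automatic verification of probabilistic concurrent finite-state programs. *FOCS 1985*.
13. S. J. Berkowitz. On computing the determinant in small parallel time using a small number of processors. *Inf. Process. Lett.* 18 (1984).
14. A. Borodin, S. Cook, N. Pippenger. Parallel computation for well-endowed rings and space-bounded probabilistic machines. *Inf. Control* 58 (1983).
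15. A. Borodin. On relating time and space to size and depth. *SIAM J. Comput.* 6 (1977).
16. V. Paulsen. *Completely Bounded Maps and Operator Algebras.* Cambridge University Press, 2002.

## Appendix

### A.1. Basic facts

The *support* of a positive matrix is the projection onto its range. For tuples it is taken componentwise. Two positive elements have the same support exactly when the same positive functionals vanish on them. If $e$ is the support of $z\ge0$, then a Hermitian $y$ satisfies $eye=y$ exactly when $\pm y\le\gamma z$ for some $\gamma>0$.

We use three standard results from [16].

- A map is completely positive exactly when its Choi matrix is positive semidefinite.
- A positive functional $f$ satisfies $|f(x^\dagger y)|^2\le f(x^\dagger x)f(y^\dagger y)$ (Cauchy–Schwarz).
- A unital completely positive map $\Theta$ satisfies $\Theta(x^\dagger x)\ge\Theta(x)^\dagger\Theta(x)$ (Kadison–Schwarz).

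**Fact A.1.** Let $C(w)$, $w\in S^*$, be positive semidefinite matrices with $C(w)=\sum_sC(ws)$. There is a unique countably additive Borel measure on $S^\omega$, with positive semidefinite values, that equals $C(w)$ on $[w]$.

*Proof.* For each vector $v$, Kolmogorov's theorem extends $\langle v|C(w)|v\rangle$ to a finite positive measure. Polarisation gives a matrix of complex measures. Finite complex measures are determined by their values on cylinders. This gives uniqueness, and shows that the quadratic form of this matrix at $v$ is the positive measure just constructed. ∎

Suppose that a square matrix $H$ satisfies $\mathbb C^r=\ker H\oplus\operatorname{im}H$. Let $Z(H)$ be the projection onto the first summand along the second. This applies to Hermitian $H$. It also applies to $H=I-B$ when $B$ has bounded powers, and then $B^\infty$ exists and equals $Z(I-B)$, by the Jordan form. In particular $BB^\infty=B^\infty B=B^\infty$.

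**Fact A.2.** Over $\mathbb Q(i)$, matrix products, inverses, characteristic polynomials and $Z(H)$ can be computed in logspace-uniform NC², hence in polynomial time and $O(\log^2)$ space. Also, $Z(H)$ can be computed with $O(r^3)$ field operations.

*Proof.* After clearing denominators, we use the results that determinants of matrices over $\mathbb Z[i][t]$ with entries of degree at most one are in NC² [13, 14], and that NC² needs only $O(\log^2)$ space [15]. This covers inverses and characteristic polynomials, and products are elementary.

Checking on each summand shows that $Z(H)=\lim_{t\downarrow0}t(tI+H)^{-1}$. Write

$$\det(tI+H)=\sum_j\alpha_jt^j,\qquad\operatorname{adj}(tI+H)=\sum_jC_jt^j .$$

If $j$ is least with $\alpha_j\ne0$, the limit is $C_{j-1}/\alpha_j$, where $C_{-1}=0$. For the operation count, compute bases of $\ker H$ and $\operatorname{im}H$ by Gaussian elimination. ∎

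**Fact A.3.** If $x$ is Hermitian, $0\le a\le\mathbf 1$ and $\pm x\le ca$, then $x^2\le c^2a$.

*Proof.* For $\varepsilon>0$ put $a_\varepsilon=a+\varepsilon\mathbf 1$ and $b=a_\varepsilon^{-1/2}xa_\varepsilon^{-1/2}$. Then $\|b\|\le c$, so

$$x^2=a_\varepsilon^{1/2}\,b\,a_\varepsilon\,b\,a_\varepsilon^{1/2}\le(1+\varepsilon)c^2a_\varepsilon .$$

Let $\varepsilon\to0$. ∎

### A.2. Proof of Theorem 3.3

*Positive definiteness.* Let $By=y$. The map $(x_w)_{|w|=k}\mapsto\sum_wT_wx_w$ is unital and completely positive. By Kadison–Schwarz,

$$\sum_{|w|=k}T_w\big(y_{p,w}^\dagger y_{p,w}\big)\ge(B^ky)_p^\dagger(B^ky)_p=y_p^\dagger y_p .$$

Hence $\Gamma(y,y)\ge\sigma(y^\dagger y)\ge0$.

If $\Gamma(y,y)=0$, then $B^\infty(y^\dagger y)$ is positive with trace zero, so it vanishes. For any positive functional $f$ on $V^R$, Cauchy–Schwarz for $fB^\infty$ gives

$$|f(y)|^2=|fB^\infty(y)|^2\le fB^\infty(\mathbf 1)\,fB^\infty(y^\dagger y)=0 .$$

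Thus $y=0$. In particular, (5) has at most one solution in $W$.

*The vector $z^h$ solves (5).* By linearity we may assume $0\le h\le\mathbf 1$. Then $0\le z^h\le z$ and $Bz^h=z^h$, so $z^h\in W$. The space $W$ is closed under adjoints. It therefore suffices to verify (5) for Hermitian $y\in W$, scaled so that $\pm y\le z$.

Since $\sigma B^k=\sigma$,

$$\sigma\big((y_ph)_p\big)-\Gamma_k(y,z^h)=\sum_p\sum_{|w|=k}\sigma_pT_w(y_{p,w}\,g_{p,w}),\tag{6}$$

where, by (3),

$$g_{p,w}=h-z^h_{p,w}=\int\big(1-N_p(w\pi)\big)\,d\mu^h(\pi).$$

Put $A'_p=\{N_p\ne1\}$. As $0\le N_p\le c$ and $0\le\mu^h\le\mu$, we have

$$\pm y_{p,w}\le z_{p,w}\le c\,\mu(w^{-1}A_p),\qquad\pm g_{p,w}\le c\,\mu(w^{-1}A'_p).$$

Cauchy–Schwarz for $\sigma_pT_w$, Fact A.3 and (1) now give

$$|\sigma_pT_w(y_{p,w}\,g_{p,w})|\le c^2\sqrt{\lambda_p(A_p\cap[w])\,\lambda_p(A'_p\cap[w])}.\tag{7}$$

Fix $p$ and $\varepsilon>0$. Choose a finite union $C$ of cylinders with $\lambda_p(A_p\triangle C)\le\varepsilon$. By Lemma 3.2, $A'_p$ is the complement of $A_p$ up to a $\lambda_p$-null set. So both $\lambda_p(A'_p\cap C)$ and $\lambda_p(A_p\setminus C)$ are at most $\varepsilon$.

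For large $k$, each cylinder of length $k$ lies inside $C$ or is disjoint from it. Sum (7) over these two classes separately. By Cauchy–Schwarz for finite sums, each class contributes at most $c^2\sqrt{\varepsilon\,\lambda_p(S^\omega)}$. Thus (6) tends to zero as $k\to\infty$. So does its Cesàro average, which proves (5). ∎

### A.3. Proof of Lemma 5.2

Put $y=B^\infty\mathbf 1$. Then $By=y$, $0\le y\le c\mathbf 1$ and $u=B^\infty Jy$.

*The support of $u$ is contained in that of $z$.* Fix $p\in R$ and a positive functional $f$ on $V$. Define a measure $\nu$ on $(S\times R)^\omega$ as follows. The cylinder of $(s_0,q_1)\cdots(s_{k-1},q_k)$ has mass

$$f\big(T_{s_0\cdots s_{k-1}}\,y_{q_k}\big)$$

if $p\,q_1\cdots q_k$ is a run over $s_0\cdots s_{k-1}$, and mass zero otherwise. These masses are consistent because $By=y$.

The marginal of $\nu$ on $S^\omega$ gives $[w]$ the mass $fT_w(y_{p,w})\le c^2f(\mu([w]))$. It is therefore at most $c^2f\circ\mu$ on all Borel sets. Moreover, $f((B^kJy)_p)=\nu(q_k\in F)$. Using the reverse Fatou lemma,

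$$f(u_p)\le\limsup_k\nu(q_k\in F)\le\nu(q_k\in F\text{ infinitely often})\le c^2f(\mu(L_p))\le c^2f(z_p).$$

Hence $u\le c^2z$.

*The support of $z$ is contained in that of $u$.* Let $J'=I-J$, which is a positive map. Put $z^{(0)}=z$ and $z^{(j+1)}=B^\infty J'z^{(j)}$. Each $z^{(j)}$ is positive and fixed by $B$, and

$$z^{(j)}-z^{(j+1)}=B^\infty Jz^{(j)}\ge0 .$$

So the sequence decreases to some $v$ with $0\le v\le z$, $Bv=v$ and $B^\infty Jv=0$.

We show that $v=0$. Iterating $v=Jv+J'Bv$ gives

$$v=\sum_{j<k}(J'B)^jJv+(J'B)^kv\ \le\ \sum_{j<k}B^jJv+(J'B)^kz .$$

Applying $B^\infty$ yields $v\le B^\infty(J'B)^kz$.

By (1), $((J'B)^kz)_p$ is the $\mu$-integral of the number of accepting runs from $p$ whose first $k$ states avoid $F$. A word has at most $\kappa$ accepting runs from $p$, and each visits $F$. The integrand is thus bounded and tends to zero pointwise. By dominated convergence, $v=0$.

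It follows that $z=\sum_{j\ge0}B^\infty Jz^{(j)}$. Since $z^{(j)}\le z\le c\mathbf 1$, we have $z^{(j)}=B^\infty z^{(j)}\le cy$. Every term of the series is therefore at most $cu$. Hence the support of $z$ is contained in that of $u$. ∎

### A.4. Proof of Lemma 5.3

The automaton for $K_q$ has states $(P,P')$ with $P'\subseteq P\subseteq R$, and starts at $(\{q\},\emptyset)$. On the letter $s$ it moves to

$$\big(\delta(P,s),\ (\delta(P,s)\cap F)\cup\delta(P'',s)\big),$$

where $P''=\emptyset$ if $P'=P$, and $P''=P'$ otherwise. A state is accepting if $P'=P\ne\emptyset$.

Consider two consecutive accepting visits. Every element of the later set $P$ is reached from the earlier one by a run that enters $F$. König's lemma then gives $K_q\subseteq L_q$, which proves one inclusion.

Conversely, let $q_0q_1\cdots$ be an accepting run from $p$ on $s_0s_1\cdots$. For $i\le k$ put $P_{i,k}=\delta(q_i,s_i\cdots s_{k-1})$. If $i\le j\le k$, then $\emptyset\ne P_{j,k}\subseteq P_{i,k}$. Once equality holds, it persists as $k$ grows.

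There is an $i$ such that, for every $j\ge i$, equality holds for all large $k$. Otherwise we would obtain, for large $k$, a strictly decreasing chain of $m+1$ nonempty subsets of $R$.

Run the automaton for $K_{q_i}$ from position $i$, and take any $j>i$ with $q_j\in F$. At position $j$ we have $q_j\in P'$. If no accepting visit occurred from that position on, then $P'\supseteq P_{j,k}$ at every position $k\ge j$. For large $k$ this gives $P'=P_{i,k}=P$, a contradiction. There are infinitely many such $j$, so $s_is_{i+1}\cdots\in K_{q_i}$. ∎
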